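# Age of Information of Prioritized Poisson Streams: Exact Law for General Service and a Sharp Buffering Threshold for Identical Exponential Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Poisson streams of updates that share one server under preemptive priorities. Each stream keeps only its newest packet, and either buffers or discards it when preempted. For the buffered system, Maatouk, Assaad and Ephremides found the average Age of Information (AoI) when all streams have the same arrival rate and the same exponential service law. We obtain the whole age distribution for arbitrary arrival rates, arbitrary stream-dependent service laws and any set of buffered streams. We then compare buffering all streams with buffering none, under unit-mean exponential service. With a common arrival rate $\lambda$ and $N\ge3$, the two total average ages cross exactly once, at $1/\lambda=N-(1+o(1))\sqrt{N\log N}$. If the common rate is optimized, buffering is better for every $N\ge2$, by a factor that tends to $1+2/\sqrt3$. If the rates are optimized stream by stream, the ranking is reversed for large $N$: the optimal total age is $N^2+\Theta(N^{3/2})$ with buffers and $N^2+O(N)$ without them.

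## I. Introduction

The Age of Information, proposed in [1], is the time elapsed since the generation of the newest update held by a monitor. It is the natural measure of performance in sensing and vehicular systems, where a receiver acts on its latest picture of a remote process.

The age is well understood in queues without priorities. The benefit of packet management was shown in [2]. The average age of the preemptive M/G/1/1 queue appears in [3], and a general formula for single-source age distributions in [4]. For several sources, average ages were computed with Stochastic Hybrid Systems (SHS) in [5], and distributions under per-source queueing with exponential service were obtained in [6].

Less is known when streams have priorities. Kaul and Yates [7] found the average age under exponential service when preempted packets are discarded. Dogan and Akar [8] gave a matrix-analytic algorithm for age distributions in bufferless systems with phase-type service, which covers that discipline. Two priority classes are studied in [9]. For *non-preemptive* priorities with one buffer per stream, peak ages are treated in [10], and mean ages under time-varying exponential rates in [11]. A lexicographic optimality property of preemptive priorities is proved in [12].

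The closest work is that of Maatouk, Assaad and Ephremides [13], who give each stream a waiting room for its preempted packet. Their main result [13, Theorem 2] is the average age of each stream when all arrival rates are equal and all service times have one exponential law. From numerical experiments with $N=3,5,8$, they observe that buffering is better below some rate $\lambda_{PASS}$ and worse above it. They also observe that buffering is better at the optimal rate, and that both systems have the same optimal rate.

We improve on this in three ways.

1. Theorem 1 gives the distribution of the age, and not only its mean. It allows unequal arrival rates, arbitrary service laws and any set of buffered streams.
2. In the model of [13], Theorem 2 proves that $\lambda_{PASS}$ exists and is unique for all $N\ge3$, and locates it for large $N$.
3. For a common exponential service law, Theorem 3 proves that buffering is better at the optimal common rate for all $N\ge2$, although the two optimal rates are asymptotically in the ratio $\sqrt3$. It also proves that discarding is better for large $N$ once each stream may choose its own rate.

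We borrow two known ideas. One is to treat higher priority traffic as service interruptions, which goes back to Gaver [14] and is applied level by level to priority queues, including finite-source ones, by Jaiswal [15]. The other is to recover the age law from system times and inter-delivery times, as in [4].

Section II sets up the model. Section III contains the results and their proofs. Section IV evaluates the formulas on examples, and Section V concludes.

## II. System Model

Streams $1,\dots,N$ are listed in decreasing order of priority. Stream $k$ generates packets as a Poisson process of rate $\lambda_k>0$, and we write $\Lambda_k=\lambda_1+\dots+\lambda_k$. Its packets have i.i.d. service times distributed as $S_k\in(0,\infty)$, with transform $G_k(s)=\mathbb E[e^{-sS_k}]$. No moment condition is imposed. All arrival processes and service times are independent, and the system starts empty.

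The server always works on the highest priority packet present. Each stream holds at most one packet. A new packet replaces the older one of its stream, and the work done on the older one is lost. A set $\mathcal B$ specifies the streams that have a waiting room.

- If $k\in\mathcal B$, a packet of stream $k$ waits while higher priority packets are present, and its service then resumes.
- If $k\notin\mathcal B$, a packet of stream $k$ is discarded if it is preempted or if it finds a higher priority packet on arrival.

The choice is immaterial for stream 1. As in [13], $WQ$ denotes the case $\mathcal B=\{1,\dots,N\}$ and $NQ$ the case $\mathcal B=\emptyset$.

The age of stream $k$ is $\Delta_k(t)=t-U_k(t)$, where $U_k(t)$ is the generation time of its last delivered packet. We seek the almost sure limits

$$
\Delta_k^*(s)=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau e^{-s\Delta_k(t)}dt,\qquad 
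\overline\Delta_k=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta_k(t)\,dt .
$$

The total average age is $\overline\Delta=\sum_k\overline\Delta_k$. The throughput of stream $k$, that is, its long-run delivery rate, is denoted by $\theta_k$. Logarithms are natural.

## III. Theoretical Analysis

### A. Preliminaries on priority levels

Streams $1,\dots,k$ are unaffected by the others. We call this subsystem *level $k$*, and level $0$ is always empty. Let $p_k(t)$ be the probability that level $k$ is empty at time $t$, and define

$$
g_k(s)=\int_0^\infty e^{-st}p_k(t)\,dt,\qquad \varphi_k(s)=\frac1{g_k(s)} .
$$

In particular $g_0(s)=1/s$.

For a given level, let $R(a)$ be the time from $a$ until the level is empty, which is zero if it is empty at $a$. For $x>0$, let $C(a,x)$ be the time from $a$ until the level has been empty for a total duration $x$. Put $C(a,0)=R(a)$.

**Proposition 1.** *Fix a level, drop its index, and suppose that $P=\lim_{s\downarrow0}sg(s)$ is positive. Then $\varphi$ is an increasing concave bijection of $[0,\infty)$ with $\varphi'(0)=1/P$. For $\sigma>s>0$ and $x\ge0$,*

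$$
\int_0^\infty e^{-sa}\,\mathbb E\big[e^{-\sigma C(a,x)}\big]da=e^{-x\varphi(\sigma)}\,\frac{\varphi(\sigma)-\varphi(s)}{(\sigma-s)\,\varphi(s)} .\tag{1}
$$

*Proof.* Level 0 is immediate. Any other level alternates between exponential empty periods of rate $\Lambda$ and independent i.i.d. busy periods $B$. Let $\beta(s)=\mathbb E[e^{-sB}]$. Conditioning on the first cycle gives $g=(1+\Lambda\beta g)/(s+\Lambda)$, that is,

$$
\varphi(s)=s+\Lambda(1-\beta(s)).
$$

Since $P>0$, we have $\varphi(0+)=0$. Hence $B$ is almost surely finite, and the stated properties of $\varphi$ follow.

Let $J$ be the left side of (1) for $x=0$. The same conditioning gives

$$
(s+\Lambda)J=1+\Lambda\,\mathbb E\int_0^Be^{-sa-\sigma(B-a)}da+\Lambda\beta(s)J .
$$

The expectation equals $(\beta(s)-\beta(\sigma))/(\sigma-s)$, which proves (1) for $x=0$. Finally, $C(a,x)-R(a)$ is independent of $R(a)$. It is the sum of $x$ and of a Poisson$(\Lambda x)$ number of busy periods, so its transform is $e^{-x\varphi(\sigma)}$. ∎

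### B. Age distribution calculation

Our main theorem shows that all higher priority streams act on stream $k$ through the scalar function $g_{k-1}$ and their total rate.

**Theorem 1.** *Let the arrival rates, the service laws and the set $\mathcal B$ be arbitrary. For every $k$, the function $sg_k(s)$ extends analytically to a neighbourhood of $0$, with*

$$
sg_k(s)=P_k\big(1+r_ks+O(s^2)\big),\qquad P_k>0 .\tag{2}
$$

*The time-average law of each age exists and has all moments finite. Starting from $g_0(s)=1/s$, it is given as follows.*

*(a) If $k\in\mathcal B$, put $\gamma_k(s)=G_k\big(\varphi_{k-1}(s+\lambda_k)\big)$. Then*

$$
g_k(s)=\gamma_k(s)\,g_{k-1}(s)+\big(1-\gamma_k(s)\big)\,g_{k-1}(s+\lambda_k),\tag{3}
$$

$$
\Delta_k^*(s)=\frac{\lambda_kP_{k-1}\gamma_k(s)}{s(s+\lambda_k)\,g_k(s)},\qquad
\overline\Delta_k=\frac1{\lambda_k}+r_{k-1}+\frac{(1-\gamma_k(0))\,g_{k-1}(\lambda_k)}{\gamma_k(0)P_{k-1}},\tag{4}
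$$

*and $\theta_k=P_{k-1}\varphi_{k-1}(\lambda_k)\gamma_k(0)$.*

*(b) If $k\notin\mathcal B$, put $\gamma_k(s)=G_k(s+\Lambda_k)$. Then*

$$
g_k(s)=g_{k-1}(s)\,\frac{s+\Lambda_{k-1}+\lambda_k\gamma_k(s)}{s+\Lambda_k},\tag{5}
$$

$$
\Delta_k^*(s)=\frac{\lambda_kP_{k-1}\gamma_k(s)}{s\big(1+\lambda_k\gamma_k(s)g_{k-1}(s)\big)},\qquad
\overline\Delta_k=r_{k-1}+\frac1{\theta_k},\tag{6}
$$

*and $\theta_k=\lambda_kP_{k-1}\gamma_k(0)$.*

*Proof.* We argue by induction, with $P_0=1$ and $r_0=0$. Write $g,\varphi,P,r$ for the quantities of level $k-1$, and $\lambda,G,\gamma$ for those of stream $k$. Let $\tau_n$ be the time of the $n$-th delivery of stream $k$, with $\tau_0=0$, and let $T_n$ be the system time of the delivered packet. For $s>0$ and $z\ge0$, define

$$
u(s,z)=\mathbb E\sum_{n\ge1}e^{-s\tau_n-zT_n},\qquad u_0(z)=\lim_{s\downarrow0}s\,u(s,z).
$$

*Step 1: a buffered stream.* A packet that arrives at time $a$ with service time $x$ is delivered if and only if stream $k$ has no arrival during the next $C(a,x)$ time units. Its system time is then $C(a,x)$. Here $C$ refers to level $k-1$, which is independent of stream $k$. We sum over the Poisson arrivals by the Mecke formula and apply (1) with $\sigma=s+z+\lambda$:

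$$
u(s,z)=\lambda\int_0^\infty e^{-sa}\,\mathbb E\big[e^{-\sigma C(a,S_k)}\big]da
=\frac{\lambda\,G(\varphi(\sigma))}{z+\lambda}\cdot\frac{\varphi(\sigma)-\varphi(s)}{\varphi(s)} .\tag{7}
$$

Therefore $u_0(z)=\lambda P\gamma(z)\varphi(z+\lambda)/(z+\lambda)$.

Level $k$ is empty at time $t$ exactly when level $k-1$ is empty and stream $k$ has had no arrival since the last $\tau_n\le t$. At each $\tau_n$, level $k$ is empty and starts afresh. Hence

$$
p_k(t)=\mathbb E\sum_{n\ge0}\mathbf 1_{\{\tau_n\le t\}}\,e^{-\lambda(t-\tau_n)}p_{k-1}(t-\tau_n).
$$

Taking transforms gives

$$
g_k(s)=\big(1+u(s,0)\big)\,g(s+\lambda).\tag{8}
$$

Substituting (7) into (8) yields (3).

*Step 2: an unbuffered stream.* A packet is delivered if and only if it finds level $k-1$ empty and none of the streams $1,\dots,k$ has an arrival during its service. Thus

$$
u(s,z)=\lambda g(s)G(s+z+\Lambda_k),\qquad u_0(z)=\lambda P\gamma(z).\tag{9}
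$$

The difference $p_{k-1}(t)-p_k(t)$ is the probability that stream $k$ is in service at time $t$, namely

$$
\lambda\int_0^tp_{k-1}(a)\,e^{-\Lambda_k(t-a)}\Pr(S_k>t-a)\,da .
$$

Its transform is $\lambda g(s)(1-\gamma(s))/(s+\Lambda_k)$, which gives (5).

In both cases $\gamma$ is analytic near $0$ and $\gamma(0)>0$, because $g$ and $G$ are analytic in the open right half-plane and positive on $(0,\infty)$. Equations (3) and (5) therefore carry (2) from level $k-1$ to level $k$.

*Step 3: from deliveries to the age.* Let $Y_n=\tau_n-\tau_{n-1}$. By regeneration, the pairs $(Y_n,T_n)$ are i.i.d. copies of a pair $(Y,T)$, where a priori $Y$ could be infinite. It follows that

$$
u(s,z)=\frac{\mathbb E[e^{-sY-zT}]}{1-\mathbb E[e^{-sY}]},\qquad 1+u(s,0)=\frac1{1-\mathbb E[e^{-sY}]} .
$$

Since $0<u_0(0)<\infty$, we obtain $\mathbb E[Y]=1/u_0(0)<\infty$. So $\theta_k=u_0(0)$ and $u_0(z)=\mathbb E[e^{-zT}]/\mathbb E[Y]$.

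For a measurable $f\ge0$, the integral of $f(\Delta_k)$ over $[\tau_n,\tau_{n+1})$ is $\int_0^{Y_{n+1}}f(T_n+t)\,dt$. These integrals are identically distributed and 1-dependent, and $T_n$ is independent of $Y_{n+1}$. By the strong law of large numbers, the time average of $f(\Delta_k)$ equals $\mathbb E f(T+Y_e)$, where $Y_e$ is independent of $T$ and has density $\Pr(Y>t)/\mathbb E[Y]$. In particular,

$$
\Delta_k^*(s)=\mathbb E[e^{-sT}]\,\frac{1-\mathbb E[e^{-sY}]}{s\,\mathbb E[Y]}=\frac{u_0(s)}{s\,(1+u(s,0))} .
$$

With (8) and (9), this gives the transforms in (4) and (6). They are analytic at $0$, so all moments are finite.

The mean is the derivative of $1/\Delta_k^*$ at $0$. In cases (a) and (b) respectively, $1/\Delta_k^*(s)$ equals

$$
\Big(1+\frac s\lambda\Big)\Big[\frac{sg(s)}P+\frac{s(1-\gamma(s))\,g(s+\lambda)}{P\gamma(s)}\Big]
\qquad\text{and}\qquad
\frac{sg(s)}P+\frac{s}{\lambda P\gamma(s)} .
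$$

Since $sg(s)/P=1+rs+O(s^2)$, the two means follow. ∎

For $k=1$ we recover the mean $1/(\lambda_1G_1(\lambda_1))$ of [3]. To evaluate the recursion at $s$, each level is needed only at $s$ plus subset sums of the buffered rates. This means at most $2^{|\mathcal B|}$ points per level, and at most $(N+1)^d$ if those rates take $d$ distinct values.

### C. Exponential service times

**In the rest of Section III, all service times are exponential with a common rate, normalized to $\mu=1$.** A general $\mu$ is recovered by rescaling time.

In $NQ$, recursion (5) becomes $g_k(s)=g_{k-1}(s)(s+1+\Lambda_{k-1})/(s+1+\Lambda_k)$. Hence $g_k(s)=(s+1)/(s(s+1+\Lambda_k))$, and

$$
P_k=\frac1{1+\Lambda_k},\qquad \theta_k=P_{k-1}-P_k,\qquad \overline\Delta^{NQ}_k=\frac1{\theta_k}+\sum_{j<k}\theta_j .\tag{10}
$$

This is the average age found in [7], written in terms of throughputs.

From now on $\varphi_k,P_k,r_k,\theta_k$ refer to $WQ$ unless stated otherwise. Recursion (3) becomes

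$$
\varphi_k(s)=\varphi_{k-1}(s)\,\frac{1+\varphi_{k-1}(s+\lambda_k)}{1+\varphi_{k-1}(s)} .\tag{11}
$$

Let $\psi_k$ be the inverse function of $\varphi_k$, and define

$$
M_k=r_k+\frac1{P_k},\qquad x_k=\overline\Delta_k^{WQ}-\frac1{\theta_k},\qquad W_k=\frac1{\theta_k}-\frac1{\lambda_k},\qquad \xi_k(y)=\frac{\psi_k(y)}y-P_k .
$$

Note that $M_0=1$ and $\xi_0=0$. Also $\xi_k\ge0$, since $\psi_k$ is convex with $\psi_k'(0)=P_k$. The next proposition collects the estimates used in the comparison of the two systems.

**Proposition 2.** *In $WQ$ with unit-mean exponential service and arbitrary arrival rates, the following hold for $1\le k\le N$.*

*(a) $\theta_k=P_{k-1}-P_k$ and $\overline\Delta^{WQ}_k=1/\lambda_k+M_{k-1}$. Moreover $x_k\ge0$, $W_k>0$ and $x_k+W_k=M_{k-1}$.*

*(b) $M_{k-1}\le M_k\le P_k^{-2}$. If $x_k\le M_{k-1}/2$, then $M_k\ge M_{k-1}\sqrt{P_{k-1}/P_k}$.*

*(c) For $y>0$ and $\kappa=P_k/P_{k-1}$,*

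$$
\xi_k(y)\ge\xi_{k-1}(y)+\frac{\theta_k\,y}{1+y}-(\lambda_k-\theta_k),\tag{12}
$$

$$
\xi_k(y)\ge\kappa\,\xi_{k-1}(\kappa y),\tag{13}
$$

$$
M_k\ge\frac{\xi_k(y)}{yP_k\,(P_k+\xi_k(y))} .\tag{14}
$$

*Proof.* We first show that $p_k(t)\ge P_k$ for all $t$. The set of occupied streams of level $k$ is a finite irreducible Markov chain. An arrival of stream $j$ adds $j$ to the set, and each ring of a unit-rate Poisson clock removes its smallest element, if any. Both operations preserve inclusion. The chain started empty can therefore be coupled inside a stationary copy, which is empty with probability $P_k$. This proves the claim.

By (2) and monotone convergence, $r_k=\int_0^\infty(p_k(t)/P_k-1)\,dt$. Hence

$$
D_k(s):=r_k+\frac1s-\frac{g_k(s)}{P_k}=\int_0^\infty(1-e^{-st})\Big(\frac{p_k(t)}{P_k}-1\Big)dt\tag{15}
$$

is nonnegative, nondecreasing and concave, with $D_k(0+)=0$. Below, $g,\varphi,D$ have index $k-1$, and $\lambda,\theta,x,W$ have index $k$.

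(a) Letting $s\downarrow0$ in (11) gives $P_{k-1}/P_k=1+\varphi(\lambda)$. Since $\gamma_k(0)=1/(1+\varphi(\lambda))$, Theorem 1 gives

$$
\theta=P_k\varphi(\lambda)=P_{k-1}-P_k,\qquad \overline\Delta_k^{WQ}=\frac1\lambda+M_{k-1}.
$$

Thus $x+W=M_{k-1}$. Also $1/\theta=(1+g(\lambda))/P_{k-1}$, so $x=D(\lambda)\ge0$. Finally, $g(\lambda)\ge P_{k-1}/\lambda$ gives $W>0$.

(b) By (11), $sg_k(s)=sg(s)(1+\varphi(s))/(1+\varphi(s+\lambda))$. Taking logarithmic derivatives at $0$ gives

$$
M_k-M_{k-1}=\frac1{P_k}-\frac{\varphi'(\lambda)}{1+\varphi(\lambda)} .
$$

This is nonnegative because $\varphi'(\lambda)\le\varphi'(0)\le1/P_k$. By (15), $\varphi'(\lambda)=P_{k-1}\varphi(\lambda)^2(\lambda^{-2}+D'(\lambda))$. With $\eta=\theta/\lambda=1-\theta W\in(0,1)$, we obtain

$$
P_k(M_k-M_{k-1})=1-\eta^2-\theta^2D'(\lambda)=\theta W(1+\eta)-\theta^2D'(\lambda).\tag{16}
$$

The right side is at most $2\theta M_{k-1}$. So $M_k\le M_{k-1}(1+2\theta/P_k)\le M_{k-1}(P_{k-1}/P_k)^2$, and $M_k\le P_k^{-2}$ by induction.

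Concavity gives $D'(\lambda)\le x/\lambda$, so the right side of (16) is at least $\theta[W+\eta(W-x)]$. If $x\le M_{k-1}/2$, then $W\ge M_{k-1}/2\ge x$. In that case $M_k\ge M_{k-1}(1+\theta/(2P_k))\ge M_{k-1}\sqrt{P_{k-1}/P_k}$.

(c) Let $s=\psi_k(y)$ and $\alpha=\varphi(s)/(1+\varphi(s))$. By (11) and concavity,

$$
y=(1-\alpha)\varphi(s)+\alpha\varphi(s+\lambda)\le\varphi(s+\alpha\lambda).
$$

Since $\varphi(s)\le y$, we have $\alpha\le y/(1+y)$. Therefore $\psi_{k-1}(y)\le\psi_k(y)+\lambda y/(1+y)$. Dividing by $y$ gives $\xi_k(y)\ge\xi_{k-1}(y)+\theta-\lambda/(1+y)$, which implies (12) because $\lambda>\theta$.

Subadditivity of $\varphi$ gives $1+\varphi(s+\lambda)\le(1+\varphi(s))(1+\varphi(\lambda))$. By (11), $\kappa y\le\varphi(s)$. Hence $\psi_k(y)\ge\psi_{k-1}(\kappa y)$, which is (13).

Finally, $D_k(s)\ge0$ gives $r_k\ge1/(yP_k)-1/s$. Substituting $s=y(P_k+\xi_k(y))$ yields (14). ∎

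### D. The buffering threshold

We now take $\lambda_k=\lambda$ for all $k$, which is the setting of [13]. By (10),

$$
\overline\Delta^{NQ}_{i+1}=\frac1\lambda+2i+1+i(i+1)\lambda+\frac{i\lambda}{1+i\lambda},\tag{17}
$$

$$
\overline\Delta^{NQ}=\frac N\lambda+N^2+\frac{\lambda(N^3-N)}3+\sum_{i=0}^{N-1}\frac{i\lambda}{1+i\lambda}.\tag{18}
$$

Let $f_m$ and $F_m$ be the mass function and the distribution function of the Poisson law with mean $a=1/\lambda$. Part (a) below rewrites [13, Theorem 2] without its auxiliary recursion, in the form needed for parts (b) and (c).

**Theorem 2.** *Assume a common arrival rate $\lambda$ and unit-mean exponential service.*

*(a) The stream with $i$ streams above it has average age*

$$
\overline\Delta^{WQ}_{i+1}=\frac1\lambda+\frac1{F_i}\sum_{m=0}^i\frac{F_m^2}{f_m}.\tag{19}
$$

*(b) Let $\omega_1,\dots,\omega_N\ge0$, with $\omega_k>0$ for some $k\ge3$. There is exactly one $\lambda>0$ at which $\sum_k\omega_k\overline\Delta_k^{WQ}=\sum_k\omega_k\overline\Delta_k^{NQ}$. Buffering is strictly better below this rate and strictly worse above it.*

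*(c) For equal weights, this rate $\lambda_{PASS}$ satisfies, as $N\to\infty$,*

$$
\frac1{\lambda_{PASS}}=N-\sqrt{N\Big(\log N+2\log\log N+\log\frac8{9\pi}+o(1)\Big)} .
$$

*Proof.* (a) Define

$$
I_m=\frac{F_m}{f_m}=\sum_{j=0}^m\frac{m!}{(m-j)!}\lambda^j .
$$

As in [13], the number $Q$ of packets in level $i$ is a birth–death chain with birth rates $(i-q)\lambda$ and death rate $1$. Its stationary law is $\pi_q=f_{i-q}/F_i$. So $P_i=1/I_i$, and its tail is $t_q=\Pr(Q\ge q)=F_{i-q}/F_i$.

Set $x=0$ in (1), multiply by $s$ and let $s\downarrow0$. This shows that in the stationary regime $R$ has transform $P_i\varphi_i(\sigma)/\sigma$, and hence mean $r_i$. The mean passage time of the chain from $q$ to $q-1$ is $t_q/\pi_q=I_{i-q}$. Therefore

$$
M_i=I_i+\sum_{q=1}^it_qI_{i-q},\tag{20}
$$

and (19) follows from Proposition 2(a).

(b) Let $d_i=\overline\Delta^{NQ}_{i+1}-\overline\Delta^{WQ}_{i+1}$, so that $d_0=0$ and $d_1=2+\lambda$. We claim that $d_i/\lambda$ is strictly decreasing in $\lambda$ for each $i\ge1$. Write $I=I_i$ and $b_0=i\lambda/(1+i\lambda)$. By (17) and (20),

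$$
\frac{d_i}\lambda=\frac{2i}\lambda+i(i+1)-H(\lambda)-\sum_{q=1}^it_q\,\frac{I_{i-q}-1}\lambda,\qquad H(\lambda)=\frac{I-1+\mathbb E Q-b_0}\lambda .
$$

Since $\pi_q$ is proportional to $\lambda^q/(i-q)!$, we have $\lambda\frac{d}{d\lambda}\mathbb E h(Q)=\operatorname{Cov}(h(Q),Q)$ for every function $h$. So each $t_q$ is nondecreasing. Each $(I_m-1)/\lambda$ is a polynomial with nonnegative coefficients. It therefore suffices to show that $H'\ge0$.

With $Z=(Q-1)^+$, differentiation gives

$$
\lambda^2H'=I\,\mathbb EZ+\operatorname{Var}Q-\mathbb EQ+b_0^2 .
$$

Let $b=\Pr(Q\ge1)=1-1/I$. From $Q=\mathbf 1_{\{Q\ge1\}}+Z$ we get $\mathbb EQ=b+\mathbb EZ$ and $\operatorname{Var}Q\ge b(1-b)+2\,\mathbb EZ/I$. Moreover,

$$
b-b_0=\frac{\Pr(Q\ge2)}{1+i\lambda}\in[0,\mathbb EZ],
$$

so $b^2-b_0^2\le2b\,\mathbb EZ$. Combining these bounds,

$$
\lambda^2H'\ge\Big(I-1+\frac2I\Big)\mathbb EZ-(b^2-b_0^2)\ge\Big(I-3+\frac4I\Big)\mathbb EZ\ge0 .
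$$

This proves the claim.

As $\lambda\downarrow0$, $d_i\to2i$. As $\lambda\to\infty$, $d_1/\lambda\to1$, while $d_i/\lambda\to-\infty$ for $i\ge2$ because $M_i\ge I_i\ge\lambda^i$. Hence $\sum_i\omega_{i+1}d_i/\lambda$ decreases continuously and strictly from $+\infty$ to $-\infty$.

(c) Fix a real $t$, and choose $\lambda$ so that

$$
a=N-z\sqrt N,\qquad z=\sqrt{\log N+2\log\log N+t}.
$$

Let $n=\lfloor a\rfloor$. For $i\le n$, Stirling's formula gives $I_i\le I_n\le1/f_n=O(\sqrt N)$. For $i<a$ we also have $I_i\le a/(a-i)$. Since $M_i\le I_i^2$ by Proposition 2(b), it follows that $M_n=O(N)$ and $\sum_{i\le n}M_i=O(N^{3/2})$.

For $i>n$, (19) gives $M_i=(F_n/F_i)M_n+\sum_{m=n+1}^iF_m^2/(F_if_m)$. We sum over $i<N$ and put $m=N-j$. For each $j$ there are $j$ values of $i$, and $F_m^2\le F_m^2/F_i\le1$. Hence

$$
\sum_{i=0}^{N-1}M_i=O(zN^{3/2})+\frac1{f_N}\sum_{j=1}^{N-n-1}j\,\vartheta_j\prod_{l=0}^{j-1}\frac a{N-l},\qquad F_{N-j}^2\le\vartheta_j\le1 .
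$$

Let $L=\sqrt N/z$. Throughout the sum $j<N-a$, so the product is at most

$$
\exp\Big(-\sum_{l=0}^{j-1}\frac{N-a-l}N\Big)\le e^{-j/(2L)} .
$$

For $j=\lceil vL\rceil$ with $v>0$ fixed, the product tends to $e^{-v}$, and $\vartheta_j\to1$ by Chebyshev's inequality. By dominated convergence, the sum over $j$ is asymptotic to $L^2\int_0^\infty ve^{-v}dv=L^2$.

Since $z^3/\sqrt N\to0$, Stirling's formula gives $1/f_N\sim\sqrt{2\pi N}\,e^{z^2/2}$. We conclude that

$$
\overline\Delta^{WQ}-\frac N\lambda=\big(\sqrt{2\pi}\,e^{t/2}+o(1)\big)N^2 .
$$

By (18), $\overline\Delta^{NQ}-N/\lambda=(4/3+o(1))N^2$. So, for large $N$, buffering is better if $t<\log(8/(9\pi))$ and worse if $t>\log(8/(9\pi))$. Part (b) completes the proof. ∎

### E. Optimized arrival rates

We finally let each system run at its best arrival rates. The outcome depends on whether the streams must share one rate.

**Theorem 3.** *Assume unit-mean exponential service.*

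*(a) With a common rate $\lambda$, we have $\min_\lambda\overline\Delta^{WQ}<\min_\lambda\overline\Delta^{NQ}$ for every $N\ge2$. As $N\to\infty$,*

$$
\min_\lambda\overline\Delta^{WQ}\sim N^2,\qquad \min_\lambda\overline\Delta^{NQ}\sim\Big(1+\frac2{\sqrt3}\Big)N^2,
$$

*and any minimizers satisfy $N\lambda^{WQ}_{OPT}\to1$ and $N\lambda^{NQ}_{OPT}\to\sqrt3$.*

*(b) Take infima over all $(\lambda_1,\dots,\lambda_N)\in(0,\infty)^N$. There is an absolute constant $\varepsilon>0$ such that, for all sufficiently large $N$,*

$$
N^2\le\inf\overline\Delta^{NQ}\le N^2+\frac{N-1}2,\qquad
N^2+\varepsilon N^{3/2}\le\inf\overline\Delta^{WQ}\le N^2+2N^{3/2}+N .
$$

*In particular, $\inf\overline\Delta^{NQ}<\inf\overline\Delta^{WQ}$ for all sufficiently large $N$.*

*Proof.* By (10) and Proposition 2(a), both systems satisfy $\overline\Delta_k\ge1/\theta_k$ and $\sum_k\theta_k<1$. The Cauchy–Schwarz inequality then gives $\overline\Delta\ge N^2$ in both.

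(a) Suppose $N\lambda<1$. Since $\theta_j<\lambda$, we have $P_i\ge1-i\lambda$, and Proposition 2 gives

$$
\overline\Delta^{WQ}\le\frac N\lambda+\sum_{i=0}^{N-1}\frac1{(1-i\lambda)^2}\le\frac N\lambda+\frac N{1-N\lambda},\tag{21}
$$

where the sum was bounded by an integral. Taking $\lambda=1/(N+\sqrt N)$, and using (18) for $NQ$, we get

$$
\min_\lambda\overline\Delta^{WQ}\le N^2+2N^{3/2}+N,\qquad 
\min_\lambda\overline\Delta^{NQ}\ge N^2+2N\sqrt{\frac{N^2-1}3}.\tag{22}
$$

For $N\ge5$ the first bound is smaller than the second. For $N=3$ and $N=4$, the middle expression of (21) at $\lambda=1/(N+1)$ is below $18.78$ and $31.6$, while the second bound in (22) exceeds $18.79$ and $33.8$. For $N=2$ the gain from buffering is $d_1=2+\lambda>0$ at every rate.

By (18), uniformly in $v=N\lambda$,

$$
\frac{\overline\Delta^{NQ}}{N^2}=\frac1v+1+\frac{(1-N^{-2})\,v}3+O(1/N).
$$

This gives the asymptotic statements for $NQ$. For $WQ$, the minimum is asymptotic to $N^2$ by (22). Since $\overline\Delta^{WQ}\ge N/\lambda$, we get $N\lambda_{OPT}^{WQ}\ge1-o(1)$. At this rate $WQ$ beats $NQ$, so $\lambda^{WQ}_{OPT}<\lambda_{PASS}=(1+o(1))/N$ by Theorem 2.

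(b) By (10), $NQ$ attains every positive throughput vector with $\sum_k\theta_k<1$, on choosing $1+\Lambda_k=(1-\theta_1-\dots-\theta_k)^{-1}$. Letting every $\theta_k\uparrow1/N$ gives the upper bound for $NQ$. The upper bound for $WQ$ is in (22).

It remains to prove the lower bound for $WQ$. The idea is that near-optimal rates leave almost no idle time, and this forces $M_j$ above $2N$ while a capacity of order $N^{-1/2}$ is still unallocated.

Set $\delta=10^{-6}$, $\varepsilon=10^{-10}$ and $\nu=N^{-1/2}$. Suppose, for a contradiction, that some rates give $\Gamma:=\overline\Delta^{WQ}-N^2\le\varepsilon N^{3/2}$. Define

$$
c_j=\overline\Delta_j^{WQ}-2N+N^2\theta_j=x_j+\frac{(1-N\theta_j)^2}{\theta_j}\ge0 .
$$

Since $\sum_j\theta_j=1-P_N$,

$$
\Gamma=N^2P_N+\sum_{j=1}^Nc_j .\tag{23}
$$

Call stream $j$ *heavy* if $\theta_j>2/N$, and *light* otherwise. A heavy stream has $c_j\ge N^2\theta_j/4$. So, for large $N$, (23) gives

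$$
P_N\le\varepsilon\nu,\qquad\sum_{j\text{ heavy}}\theta_j\le4\varepsilon\nu,\qquad\max_j\theta_j\le\delta\nu .\tag{24}
$$

*Step 1: $M$ reaches order $N$.* Let $k$ be the last index with $P_k\ge5\nu$. By (24), $k<N$ and $P_k\le6\nu$.

For a light $j\le k$, Proposition 2 gives $W_j\le P_{j-1}^{-2}\le N/25$, so $\theta_jW_j\le1/2$. Therefore

$$
\lambda_j-\theta_j=\frac{\theta_j^2W_j}{1-\theta_jW_j}\le\frac4N\cdot\frac{\theta_j}{P_{j-1}^2}\le\frac4N\Big(\frac1{P_j}-\frac1{P_{j-1}}\Big).
$$

Summing over the light streams,

$$
\sum_{j\le k,\ j\text{ light}}(\lambda_j-\theta_j)\le\frac4{NP_k}\le0.16\,P_k .\tag{25}
$$

For $0\le j\le k$, let $\kappa_j$ be the product of $P_l/P_{l-1}=1-\theta_l/P_{l-1}$ over the heavy streams $l$ with $j<l\le k$. By (24), $1\ge\kappa_j\ge1-4\varepsilon/5\ge0.9$. Put $\zeta_j=\kappa_j\,\xi_j(\kappa_jP_k)$, so that $\zeta_0=0$ and $\zeta_k=\xi_k(P_k)$.

If $j$ is heavy, (13) gives $\zeta_j\ge\zeta_{j-1}$. If $j$ is light, then $\kappa_j=\kappa_{j-1}$, and (12) gives

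$$
\zeta_j\ge\zeta_{j-1}+\frac{0.81}2\,\theta_jP_k-(\lambda_j-\theta_j).
$$

The light streams $j\le k$ have total throughput at least $1-6\nu-4\varepsilon\nu\ge0.9$. With (25), this yields

$$
\xi_k(P_k)\ge(0.3645-0.16)P_k\ge P_k/5 .
$$

Applying (14) with $y=P_k$, we obtain

$$
M_k\ge\frac1{6P_k^2}\ge\frac N{216}.\tag{26}
$$

*Step 2: $M$ exceeds $2N$.* Let $\ell$ be the last index with $P_\ell\ge\delta\nu$. By (24), $k\le\ell<N$ and $P_\ell\le2\delta\nu$.

Call stream $j$ *exceptional* if $x_j>N/432$. Whether it is heavy or light, such a stream has $c_j\ge N^2\theta_j/864$. By (23), the exceptional streams have total throughput at most $864\varepsilon\nu$. The product of $P_j/P_{j-1}$ over the exceptional $j\in(k,\ell]$ is therefore at least $1-864\varepsilon/\delta\ge1/2$.

Every other $j\in(k,\ell]$ satisfies $x_j\le M_k/2\le M_{j-1}/2$, by (26). Proposition 2(b) now gives

$$
M_\ell\ge M_k\sqrt{\frac{P_k}{2P_\ell}}\ge\frac N{216}\sqrt{\frac5{4\delta}}\ge2N .
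$$

*Step 3: the contradiction.* Every stream $j>\ell$ has $\overline\Delta_j^{WQ}\ge M_{j-1}\ge2N$, and so $c_j\ge N^2\theta_j$. By (23),

$$
\Gamma\ge N^2\Big(P_N+\sum_{j>\ell}\theta_j\Big)=N^2P_\ell\ge\delta N^{3/2}>\varepsilon N^{3/2}.
$$

This contradicts our assumption and completes the proof. ∎

## IV. Numerical Results

The values in this section are evaluations of the formulas above, and no proof depends on them. We first take $N=3$ identical streams with unit-mean exponential service. Formula (19) gives a total age of $12.19$ at $\lambda=0.62$, and comparison with (18) gives $\lambda_{PASS}\approx2.91$. The values reported in [13] are $12.18$ and $2.92$.

Table I treats a case outside the scope of [13]. The service times are deterministic and equal to $1$, and the arrival rates are $(0.2,\,0.4,\,0.8)$.

| Buffered among streams 2, 3 | $\overline\Delta_1$ | $\overline\Delta_2$ | $\overline\Delta_3$ | Total |
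|---|---|---|---|---|
| both | 6.107 | 4.167 | 5.555 | 15.829 |
| stream 3 only | 6.107 | 5.671 | 4.862 | 16.640 |
| stream 2 only | 6.107 | 4.167 | 10.441 | 20.715 |
| neither | 6.107 | 5.671 | 9.155 | 20.933 |

*Table I. Average ages computed from Theorem 1.*

The mixed rows separate the two effects of a buffer. A waiting room for stream 2 lowers its own age and raises that of stream 3. In this example full buffering is best for the total, while stream 3 does best when stream 2 has no waiting room.

## V. Conclusion

We derived the age distribution of prioritized Poisson streams for arbitrary rates, service laws and buffer placements. For a common exponential service law, we then compared full buffering with no buffering. Under a common arrival rate and for $N\ge3$, buffering wins exactly below one threshold, and it wins at the optimum. Under individually optimized rates, discarding wins for large $N$.

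The constants in Theorem 3(b) are not optimized, and we have not determined the smallest $N$ at which the reversal occurs. We also leave open the optimal choice of the set $\mathcal B$ and the uniqueness of the threshold for non-exponential service.
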